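# How much data is sufficient to tune algorithms whose performance rarely oscillates?

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm with one tunable parameter can be configured from few training instances if its performance on each instance oscillates a bounded number of times. We ask whether this remains true for $d$ parameters, when oscillations are bounded along every line, and we give a complete classification. One oscillation implies uniform convergence. Two oscillations can make learning impossible, even with two parameters. Between these cases lie landscapes with a single peak and landscapes with a single valley. Both have infinite pseudo-dimension, yet both can be optimized over the cube with $\Theta((d+\ln(1/\delta))/\epsilon^2)$ samples. We derive this from a tight theorem for piecewise-structured performance whose pieces need no formula and no continuity. Its key step is a reflection that turns avoiding convex sets into intersecting them. For a fixed number of $b$-bit integer parameters, the shapes separate: the sample complexity is independent of $b$ for peaks, logarithmic in $b$ for valleys, and linear in $b$ for two oscillations. We give applications to sequence alignment, voting, and optimization with random constraints.

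## 1 Introduction

Tuning an algorithm on a training set means maximizing an average of performance landscapes, one per instance. The shape of these landscapes is often easier to establish than a formula for them. For example, the scoring parameters under which an aligner returns a given alignment form a convex set, however long the sequences are. Experiments also suggest that solver performance is often unimodal in each parameter [Pushak and Hoos, 2018].

Balcan et al. [2019] proved a guarantee that depends on shape alone. Suppose that there is a single parameter, and that on each instance performance crosses every threshold at most $B$ times. They call this having $B$ *oscillations*, and show that the pseudo-dimension is then $O(\ln(B+1))$. Their multi-parameter applications rely instead on linear formulas. The notion of oscillation, however, makes sense along any line in the parameter space. We therefore ask:

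> *If performance oscillates only a few times along every line, how many samples are needed to tune many parameters?*

The answer depends on the direction of the oscillations as well as their number. Fix a threshold, and call a parameter setting *good* if its performance reaches the threshold and *bad* otherwise. A landscape has *one peak* if no line ever shows the pattern good–bad–good. It has *one valley* if no line ever shows bad–good–bad.

**Theorem 1.1.** *Let $d\ge2$, $b\ge 3$, and $\epsilon,\delta<1/128$. In the worst case over algorithm families of each shape below, the number of samples needed to find an $\epsilon$-optimal parameter setting with probability $1-\delta$ is $\Theta((D+\ln\frac1\delta)/\epsilon^2)$. In the last column, the constants may depend on $d$.*

| Shape along every line | Pseudo-dimension on $[0,1]^d$ | $D$ on $[0,1]^d$ | $D$ on $\{0,\dots,2^b-1\}^d$ |
|---|---|---|---|
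| One oscillation | $d$ | $d$ | $1$ |
| One peak | $\infty$ | $d$ | $1$ |
| One valley | $\infty$ | $d$ | $\ln b$ |
| $B$ oscillations, for any $B\ge2$ | $\infty$ | $\infty$ | $b$ |

The third row is the main surprise. It includes maximizing the expectation of bounded convex functions. The settings that are good for many instances at once can form a disconnected set, no Helly theorem applies to them, and the optimum can change upon deleting any one of the training instances. Nevertheless, valleys cost no more data than linear functions. This fact is delicate: it fails if we add one instance with a peak, or replace the cube by a ball.

Existing multi-parameter frameworks bound the pseudo-dimension, using linear, algebraic, or Pfaffian descriptions of performance [Balcan et al., 2019, 2024, Bartlett et al., 2022, Le et al., 2026, Nguyen and Nguyen, 2026]. Le et al. point out that the oscillation arguments in earlier work are confined to one parameter. Theorem 1.1 shows that no pseudo-dimension bound can cover peaks or valleys. Learning without uniform convergence is familiar from stochastic convex optimization [Shalev-Shwartz et al., 2010, Feldman, 2016].

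The closest precedents concern peaks. The optimum of a convex program is determined by $d$ constraints [Calafiore and Campi, 2006, Campi and Garatti, 2011], and Daniely and Shalev-Shwartz [2014] gave a related compression scheme for linear multiclass prediction. Under regularity assumptions, such schemes yield the second row with an extra factor of $\ln(1/\epsilon)$. We remove both the factor and the assumptions. For valleys, we know of no earlier finite bound. The closest geometric result is Kovalev's [1988] bound on the number of components in the complement of a union of convex sets.

### 1.1 A theory for landscapes of bounded shape

Our general result, Theorem 3.1, allows $k$ linear boundaries per instance. Between the boundaries, performance may be any function with $B$ peaks or, alternatively, any function with $B$ valleys. On the cube, the sample complexity is

$$\Theta\left(\frac{d\ln(1+B+k)+\ln(1/\delta)}{\epsilon^2}\right).$$

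To see why valleys are learnable, consider the highest point of the cube that avoids some open convex obstacles. It is also the *lowest* point common to the closures of the obstacles that it touches, counting the outside of each facet as an obstacle. Indeed, stepping away from a lower common point would lead higher without entering any obstacle. The point therefore solves a convex program, and $d$ obstacles identify it.

We extend this reflection to arbitrary convex sets, since tie-breaking produces sets that are neither open nor closed. The outcome is a monotone compression scheme, in the spirit of Ben-David et al. [2019]. We then adapt chaining [Dudley, 1978] to such schemes to obtain the optimal rate.

### 1.2 Applications

In Section 4 we give guarantees for aligners that do not depend on the sequence length or the guide tree, and guarantees for voting mechanisms that do not depend on the number of alternatives. We also bound the violation probability of linear programs with random convex obstacles. These results concern utilities of the stated shapes, and we make no claims about running time.

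## 2 Notation, problem statement, and tools

### 2.1 Notation

Let $\Pi$ be a set of instances and $\mathcal P\subseteq\mathbb R^d$ a parameter space. Unless we say otherwise, $\mathcal P$ is a nonempty bounded intersection of $\ell$ closed halfspaces, so $\ell>d$. The *dual function* $u_x:\mathcal P\to[0,1]$ records the performance of each parameter setting on instance $x$. We write $\mathcal U^*=\{u_x: x\in\Pi\}$.

The symbol $\prec$ denotes lexicographic order, and "least" and "largest" points refer to this order. Every set $\{y:y\prec y^*\}$ is convex.

**Definition 2.1.** A function $h:\mathcal P\to\mathbb R$ has

- at most $B$ *oscillations* if, for every $z$, the indicator $\mathbb I\{h\ge z\}$ does not alternate on any $B+2$ points taken in order along a line;
- at most $B$ *peaks* if every set $\{h\ge z\}$ is a union of $B$ convex sets;
- at most $B$ *valleys* if every set $\{h<z\}$ is a union of $B$ convex sets.

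The convex sets may be empty. Thus one peak means quasi-concave, one valley means quasi-convex, and one oscillation means both. When $d=1$, the three counts agree up to constant factors. Balcan et al. count discontinuities rather than alternations, which differs only at isolated points. Our lower bounds hold under either convention.

Following their definition, $\mathcal U^*$ is *$(\mathcal F,\mathcal G,k)$-piecewise decomposable* if each instance has boundary functions $g^{(1)},\dots,g^{(k)}\in\mathcal G$ such that $u_x$ agrees with a piece function from $\mathcal F$ on each set where the sign vector $(g^{(1)},\dots,g^{(k)})$ is constant. We allow $k=0$.

### 2.2 Problem statement

A possibly randomized learner receives independent samples from a distribution $\mathcal D$ over $\Pi$. With probability $1-\delta$, it must return $\hat\rho\in\mathcal P$ satisfying

$$\mathbb E_x[u_x(\hat\rho)]\ge\sup_{\rho\in\mathcal P}\mathbb E_x[u_x(\rho)]-\epsilon.$$

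The *sample complexity* is the least number of samples with which some learner achieves this for every $\mathcal D$. We take $\mathcal D$ to be countably supported. This serves only to make events measurable, and the proofs apply to any distribution for which they are.

### 2.3 Tools from geometry and learning theory

**Helly's and Doignon's theorems.** If finitely many convex sets in $\mathbb R^d$ have no common point, then some subfamily of at most $d+1$ has none. If they have no common integer point, then some subfamily of at most $2^d$ has none [Doignon, 1973].

**Bernstein's inequality.** With probability at least $1-2e^{-\tau}$, the average of $m$ independent copies of a $[-1,1]$-valued variable of variance at most $v$ is within $\sqrt{2v\tau/m}+2\tau/m$ of its expectation.

**Theorem 2.1** (Anthony and Bartlett [1999], Theorem 5.2). *Let $\epsilon,\delta<1/64$. Suppose that for every distribution over $[D]\times\{0,1\}$, a learner returns with probability $1-\delta$ a labeling of $[D]$ whose accuracy is within $\epsilon$ of the best. Then it uses $\Omega((D+\ln\frac1\delta)/\epsilon^2)$ samples.*

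## 3 General theorem

**Theorem 3.1** (Main sample complexity theorem). *Let $\mathcal G$ be the class of halfspace indicators. Let $B\ge1$, and let $\mathcal F$ be either the class of functions with at most $B$ peaks or the class of functions with at most $B$ valleys. If $\mathcal U^*$ is $(\mathcal F,\mathcal G,k)$-piecewise decomposable, then the sample complexity is*

$$O\left(\frac{d\ln q+\ln(1/\delta)}{\epsilon^2}\right),\qquad\text{where } q=1+B+k+\frac{\ell}{d}.$$

A *test* is a pair $(x,z)\in\Pi\times(0,1]$, and $\rho$ *passes* it if $u_x(\rho)\ge z$.

**Definition 3.1.** An *$(s,a)$-scheme* provides, for every $n\ge s$, at most $(an/s)^s$ maps from $n$-tuples of tests to $\mathcal P$. Each map depends on at most $s$ coordinates of the tuple. For every tuple and every $\rho\in\mathcal P$, some map must return a point that passes all the tests in the tuple that $\rho$ passes.

*Proof of Theorem 3.1.* We proceed in three steps, which together imply the theorem.

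1. Claim 3.2 describes a point inside, or outside, many convex sets using only $2d$ of them.
2. Claim 3.3 turns these descriptions into a $(2d,15q^2)$-scheme.
3. Claim 3.4 converts any scheme into a learner.

**Claim 3.2.** *There is a map $\Phi$ from pairs of finite lists of convex sets to $\mathbb R^d$ with the following property. Let $K_1,\dots,K_M\subseteq \mathbb R^d$ be convex, and let $X$ be either $\bigcap_iK_i$ or $\mathbb R^d\setminus\bigcup_iK_i$. If $X$ is nonempty and bounded, then there are two weakly increasing sequences of indices, of total length at most $2d$, whose lists of sets are mapped by $\Phi$ into $X$.*

*Proof of Claim 3.2.* Fix $w\in X$. The first list will specify an affine subspace through $w$ in which $X$ has interior points. The second will specify one such point.

For an affine subspace $F$ and a convex set $K$, let $K^F$ be the closure of $K\cap F$. Let $K_F^\circ$ be the interior of $K^F$ relative to $F$. By convexity, $K_F^\circ\subseteq K$. We say that $K$ *touches $w$ in $F$* if $w\in K^F$. A list is *thin in $F$* if its sets $K^\circ_F$ have no common point. A thin list is *minimal* if no proper sublist is thin.

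*A thin list lowers the dimension.* Suppose $\dim F\ge1$, and let $J$ be a minimal thin list whose members all touch $w$ in $F$. Let $F'$ be the affine hull of $\bigcap_{K\in J}K^F$. Then $w\in F'$, and we claim that

$$\dim F-\dim F'\ge\max\{1,|J|-1\}\ge|J|/2.\tag{1}$$

If $|J|=1$, this holds because a convex set with empty interior lies in a hyperplane.

Otherwise, minimality makes each $K_F^\circ$ nonempty. Translate so that $w=0$. The open convex set $\prod_{K\in J}K_F^\circ$ misses the diagonal of $F^J$. Separating them, as in Dubovitskii and Milyutin [1965], gives vectors $a_K\in F$, not all zero, such that $\sum_K a_K=0$ and $\sum_K a_K\cdot y_K\le0$ whenever each $y_K\in K^F$. Setting all but one $y_K$ to zero shows that $a_K\cdot y\le0$ on $K^F$. If $a_K\neq0$, this inequality is strict on $K_F^\circ$.

Consequently, if $\sum_K\lambda_Ka_K=0$ with $\lambda\ge0$ and some term is nonzero, then the sets with nonzero terms form a thin list. By minimality, every $a_K$ is nonzero, and every nonzero nonnegative dependency has full support. If there were a dependency not proportional to the all-ones vector, adding a suitable multiple of it to that vector would give a nonzero nonnegative dependency with a zero entry. Hence the $a_K$ have rank $|J|-1$. On $\bigcap_K K^F$, the numbers $a_K\cdot y$ are nonpositive and sum to zero, so they all vanish. This proves (1).

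*The first list.* Replace each $K_i$ by $d+1$ consecutive copies, and start with $F=\mathbb R^d$. While $\dim F\geq1$ and the unused entries touching $w$ in $F$ contain a thin list, do the following. Among these entries, choose the minimal thin list whose sequence of positions is lexicographically first. Mark it used, and replace $F$ by $F'$.

Let $r$ be the final dimension. By (1), there are at most $d$ rounds, and they use at most $2(d-r)$ entries. The used entries, in their original order, form the first list.

The map $\Phi$ recovers $F$ without knowing $w$. It repeatedly finds the first minimal thin sublist of the first list, updates $F$, and deletes that sublist, until the list is empty. To see that it makes the same choices, note that an entry used in a later round touches $w$ in a smaller subspace, and hence in the current one. So all remaining entries were eligible in the current round, and they include the list that was chosen.

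If $r=0$, then $\Phi$ returns the only point of $F$, which is $w$. Assume from now on that $r\ge1$. Each round uses at most one copy of each set, so every $K_i$ still has an unused copy. Since the procedure stopped, there is a point $y_0\in F$ that lies in $(K_i)_F^\circ$ for every $K_i$ touching $w$ in $F$.

*Centers.* Discard the sets for which $K_i^F$ is empty or equals $F$. They impose no condition on $X\cap F$, because this set is nonempty. At least one set remains, because $X$ is bounded. For each remaining set, define its signed distance on $F$ by

$$\phi_i(y)=\sup_{\|a\|=1}\Big(a\cdot y-\sup_{c\in K_i^F}a\cdot c\Big),$$

where $a$ ranges over directions parallel to $F$. This function is finite, convex, and continuous. It is positive exactly outside $K_i^F$, and negative exactly on $(K_i)_F^\circ$.

The *center* of an index set $A$ is the least pair $(t,y)\in\mathbb R\times F$ such that $\phi_i(y)\le t$ for all $i\in A$, if a least pair exists. Any center $(t^*,y^*)$ is also the center of at most $r+1$ of its indices. Indeed, the convex sets $\{(t,y):\phi_i(y)\le t\}$ for $i\in A$ and the convex set $\{(t,y):(t,y)\prec(t^*,y^*)\}$ have no common point. By Helly's theorem, some subfamily of at most $r+2$ has none. That subfamily includes the last set, since all the others contain $(t^*,y^*)$.

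We let $\Phi$ return the point $y^*$ in the center of the second list, and the origin whenever its procedure is undefined. The total length is at most $2(d-r)+r+1\le2d$. It remains to find a center with $y^*\in X$.

*Intersections.* If $X=\bigcap_iK_i$, then every set touches $w$, so $\max_i\phi_i(y_0)<0$. The sublevel sets of $\max_i\phi_i$ at negative levels are compact subsets of $X$. Hence the center of all remaining indices exists, and its point lies in $X$.

*Complements.* Let $X=\mathbb R^d\setminus\bigcup_iK_i$, and put $\psi=\min_i\phi_i$. For small $\lambda>0$, the point $w+\lambda(w-y_0)$ lies outside every $K_i^F$. For sets that do not touch $w$, this follows from closedness. For the others, membership would place $w$ in $(K_i)_F^\circ\subseteq K_i$.

Thus $\psi$ is positive somewhere, and $\{\psi>0\}\subseteq X$ is bounded. So $\psi$ attains a maximum $t^*>0$ on a compact set. Let $y^*\in X$ be the *largest* maximizer, and let $A=\{i:\phi_i(y^*)=t^*\}$.

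We claim that $(t^*,y^*)$ is the center of $A$. Suppose instead that $(t,y)\prec(t^*,y^*)$ and $\phi_i(y)\le t$ for all $i\in A$. Reflect to $y'=y^*+\lambda(y^*-y)$. By convexity,

$$\phi_i(y')\ge t^*+\lambda(t^*-t)\qquad\text{for all } i\in A.$$

For small $\lambda>0$, we also have $\phi_i(y')>t^*$ for all $i\notin A$. If $t<t^*$, then $\psi(y')>t^*$, which is impossible. If $t=t^*$, then $y\prec y^*$, so $y'$ is a larger maximizer, which is also impossible. □

**Claim 3.3.** *Under the hypotheses of Theorem 3.1, there is a $(2d,15q^2)$-scheme.*

*Proof of Claim 3.3.* Fix in advance a decomposition of each dual function. For each piece function and threshold, also fix the $B$ convex sets from Definition 2.1. Given $n$ tests and $\rho\in\mathcal P$, form a list of convex sets as follows.

- *Peaks.* Take the $\ell$ halfspaces defining $\mathcal P$. For each test $(x,z)$ that $\rho$ passes, add the side containing $\rho$ of each of the $k$ boundaries of $x$. Add one of the convex parts of $\{f\ge z\}$ that contains $\rho$, where $f$ is the piece function at $\rho$. Let $X$ be the intersection.
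- *Valleys.* Take the complements of those same halfspaces. For each test that $\rho$ passes, add all $B$ convex parts of $\{f<z\}$. Let $X$ be the complement of the union.

In both cases $\rho\in X\subseteq\mathcal P$, and every point of $X$ passes every test that $\rho$ passes.

Index the sets by $M=\ell+n(k+B)$ slots, of which $\ell$ belong to $\mathcal P$ and $k+B$ belong to each test. Claim 3.2 describes a point of $X$ by two weakly increasing sequences of slots, of total length at most $2d$. The number of such pairs is

$$\binom{2M+2d}{2d}\le\left(e\left(\frac Md+1\right)\right)^{2d}\le\left(\frac{eqn}{d}\right)^{2d}.$$

The chosen slots belong to at most $2d$ tests. Their contents are determined by those tests and the sign vector of $\rho$ on those tests' boundaries, of which there are at most $2dk$. The dual class of halfspaces has VC-dimension at most $d+1\le2d$ [Balcan et al., 2019, proof of Lemma 3.7]. By Sauer's lemma, at most $(e(k+1))^{2d}\le(eq)^{2d}$ sign vectors are realizable. We name one by its rank among the realizable vectors.

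Each pair of sequences, together with a rank, defines a map that reads at most $2d$ tests. If the description is invalid or its output lies outside $\mathcal P$, the map returns a fixed point of $\mathcal P$. There are at most $(e^2q^2n/d)^{2d}\le(15q^2n/(2d))^{2d}$ maps. □

A scheme approximates a parameter setting from one side only: its output may pass many more tests than that setting does. For a nearly optimal setting this cannot happen, which is what makes chaining possible.

**Claim 3.4.** *For any set $\mathcal P$, an $(s,a)$-scheme with $a\ge e^4$ implies sample complexity $O((s\ln a+\ln\frac1\delta)/\epsilon^2)$.*

*Proof of Claim 3.4.* Let $\Lambda=s\ln a+\ln\frac1\delta$, so that $s\le\Lambda/4$. Assume $\epsilon\le1/2$, and let $J=\lceil\log_2(1/\epsilon)\rceil$. Turn each sampled instance into a test by drawing $z$ uniformly from $\{i2^{-J}:1\le i\le2^J\}$. The probability $p(\rho)$ of passing a random test satisfies

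$$\mathbb E_x[u_x(\rho)]-\epsilon\le p(\rho)\le\mathbb E_x[u_x(\rho)].$$

Let $\Delta(\rho,\rho')$ be the probability that exactly one of $\rho,\rho'$ passes.

*The learner.* Let $C_0=\{\rho_0\}$ for a fixed $\rho_0\in\mathcal P$. For $j=1,\dots,J$, draw $n_j=\lceil6j2^j\Lambda\rceil$ tests, and let $C_j$ be the set of outputs of the scheme's maps. The logarithm of the number of maps is at most

$$s\ln a+s\ln(\Lambda/s)+s\ln(7j2^j)\le3j\Lambda.$$

Next draw $m=\lceil7\Lambda4^J\rceil$ fresh tests, and let $\hat p$ and $\hat\Delta$ be the empirical versions of $p$ and $\Delta$. A chain $(\rho_0,\dots,\rho_J)\in C_0\times\dots\times C_J$ is *admissible* if $\hat\Delta(\rho_{j-1},\rho_j)\le17\cdot2^{-j}$ for every $j$. The learner returns an endpoint of an admissible chain that maximizes $\hat p$, or $\rho_0$ if there is no such chain. It uses $O(\Lambda/\epsilon^2)$ samples.

*A good chain exists.* Fix $\rho^*$ with $p(\rho^*)\ge\sup p-2^{-J}$. Call a point *$j$-poor* if, with probability greater than $2^{-j}$, a random test is passed by $\rho^*$ and failed by that point.

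Condition on the coordinates that one map reads. If its output is $j$-poor, then it passes all the other sampled tests that $\rho^*$ passes with probability at most $\exp(-2^{-j}(n_j-s))\le e^{-5j\Lambda}$. Take a union bound over the maps and over $j$. By the definition of a scheme, except with probability $2e^{-\Lambda}$, every $C_j$ contains a point $\rho_j^*$ that is not $j$-poor. Put $\rho_0^*=\rho_0$.

Since $p(\rho_j^*)\le p(\rho^*)+2^{-J}$, the probability that $\rho_j^*$ passes while $\rho^*$ fails is at most $2^{-j}+2^{-J}$. Therefore $\Delta(\rho^*,\rho_j^*)\le3\cdot2^{-j}$. It follows that

$$\Delta(\rho_{j-1}^*,\rho_j^*)\le9\cdot2^{-j}\quad\text{and}\quad p(\rho^*_J)\ge\sup p-2\epsilon.\tag{2}$$

*Admissible chains generalize.* Write $E=\hat p-p$ and $\eta_j=j4^{-J}\le2^{-j}$. For a pair $(\rho,\rho')\in C_{j-1}\times C_j$, the difference of the pass indicators and its absolute value both have variance at most $\Delta=\Delta(\rho,\rho')$. There are at most $e^{6j\Lambda}$ pairs. Apply Bernstein's inequality with $\tau=7j\Lambda$. Except with probability $8e^{-\Lambda}$, every pair at every level satisfies

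$$\max\big\{|E(\rho')-E(\rho)|,\ |\hat\Delta-\Delta|\big\}\le\sqrt{2\Delta\eta_j}+2\eta_j\le\frac\Delta2+3\cdot2^{-j}.\tag{3}$$

By (2) and (3), the chain $(\rho_j^*)$ is admissible. Also by (3), the $j$th link of any admissible chain has $\Delta\le40\cdot2^{-j}$. Summing the first inequality in (3) along such a chain gives

$$|E(\rho_J)-E(\rho_0)|\le\sum_{j=1}^J11\sqrt{2^{-j}\eta_j}\le11\cdot2^{-J}\sum_{j\ge1}\sqrt{j2^{-j}}\le55\epsilon.$$

Hence $p(\hat\rho)\ge p(\rho_J^*)-110\epsilon$, so $\hat\rho$ is $113\epsilon$-optimal. The failure probability is at most $10e^{-\Lambda}<\delta$. Rescaling $\epsilon$ proves the claim, and with it the theorem. □

**Remark 3.1.** Theorem 3.1 also holds when each $u_x$ is a known weighted average of piecewise decomposable functions, provided they all use the same class $\mathcal F$. The learner replaces each sample by a random term of its average, which preserves expected utility.

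### 3.1 Tightness and representative function classes

**Lemma 3.5.** *On $[0,1]^d$, Theorem 3.1 is tight for both peaks and valleys, for all $d,B,k$ and all $\epsilon,\delta<1/64$.*

*Proof.* Let $r=\lfloor\log_2\max\{2B,k+1\}\rfloor$. Divide $[0,1]$ into $2^r$ intervals, named by the $r$-bit strings. The instance $(i,j,\beta)$ has utility one if the interval containing $\rho_i$ has $j$th bit $\beta$, and zero otherwise.

If $2^r\le2B$, this function has at most $B$ peaks and at most $B$ valleys. Otherwise $2^r\le k+1$, and the function is piecewise constant with $k$ boundaries. Parameter settings realize every labeling of $[d]\times[r]$, and expected utility equals accuracy. Theorem 2.1 applies with $D=dr$. □

#### 3.1.1 One oscillation, one peak, and one valley

For $B=1$ and $k=0$, the instances in Lemma 3.5 have one oscillation. Together with Theorem 3.1, this gives the first three sample complexities on the cube. We next compute the pseudo-dimensions.

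**Lemma 3.6.** *With one oscillation, the largest possible pseudo-dimension is $d$. With one peak or one valley and $d\ge2$, it is infinite. In the latter cases, for every sample size, there is a distribution under which some empirical maximizer is $\frac12$-suboptimal with probability at least $0.99$.*

*Proof.* Suppose that $2^D$ parameter settings shatter $D$ instances with one oscillation. Each instance and its target divide these settings into two parts with disjoint convex hulls, so a hyperplane strictly separates the parts. Since $D$ hyperplanes form at most $\sum_{j\le d}\binom Dj$ regions, $D\le d$. The instances of Lemma 3.5 attain $d$.

For the rest, we use the classical example of points in convex position. Let $C=\{\rho:\rho_2\ge\rho_1^2\}$, and let $V$ be a finite set of points on its boundary in $[0,1]^2$. For every $A\subseteq V$, the set $C\setminus A$ is convex. Its indicator has one peak, and the complementary indicator has one valley. Both families realize arbitrary binary functions on $V$, so their pseudo-dimensions are unbounded as $V$ grows.

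Now draw $A$ uniformly. In either family, each point of $V$ has expected utility $1/2$, while the optimum is $1$. On $m$ samples, the points of $V$ independently attain average utility $1$ with probability $2^{-m}$. It suffices to take $|V|=5\cdot2^m$. □

#### 3.1.2 Two oscillations

In Lemma 3.6, a learner can succeed by staying away from $V$. The following construction removes that option.

**Lemma 3.7.** *Let $\mathcal P=I^d$, where $I\subseteq\mathbb R$ and $d\ge2$. Let $C\subseteq\mathbb R^2$ be convex, and let $V$ consist of $2^r\ge2$ extreme points of $C$. Suppose that $V\subseteq W\cap I^2\subseteq C$ for some $W\subseteq\mathbb R^2$. Consider the family containing all one-valley functions and the functions $\mathbb I\{(\rho_{2i-1},\rho_{2i})\in W\}$. For $\epsilon,\delta<1/128$, its sample complexity is $\Omega((dr+\ln\frac1\delta)/\epsilon^2)$.*

*Proof.* Name the points of $V$ by the $r$-bit strings, and let $V_{j,\beta}$ contain those whose $j$th bit is $\beta$. Write $\rho^{(i)}=(\rho_{2i-1},\rho_{2i})$ for $i\le\lfloor d/2\rfloor$. Given a labeled example $((i,j),\beta)$, present each of the following with probability $1/2$:

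$$\text{the fence }\ \mathbb I\{\rho^{(i)}\in W\},\qquad\text{the probe }\ \mathbb I\{\rho^{(i)}\notin C\setminus V_{j,\beta}\}.$$

The probe has one valley, since deleting extreme points preserves convexity. The average of the two utilities is $1$ if $\rho^{(i)}\in V_{j,\beta}$. It is $1/2$ elsewhere in $W$, and at most $1/2$ outside $W$.

Replacing each pair outside $V$ by a fixed point of $V$ therefore never lowers expected utility. After this replacement, the parameters encode a labeling of $[\lfloor d/2\rfloor]\times[r]$, and expected utility is $(1+\text{accuracy})/2$. Every labeling is encoded by some setting. An $\epsilon$-optimal setting thus yields a $2\epsilon$-optimal labeling, and Theorem 2.1 applies. □

**Theorem 3.8.** *Let $\epsilon,\delta<1/128$.*

1. *For $d\ge2$, functions with two oscillations on $[0,1]^d$ have infinite sample complexity.*
2. *On a compact convex parameter space, one-valley functions have finite sample complexity if and only if the space is a polytope.*

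*Proof.* For the first part, apply Lemma 3.7 with $W=C=\{(y_1,y_2):y_2\ge y_1^2\}$. Fences and probes have at most two oscillations, and $r$ can be arbitrarily large.

For the second part, Theorem 3.1 covers polytopes. Any other compact convex set has infinitely many extreme points. Let $V$ consist of $2^r$ of them. The indicators of the sets $V_{j,\beta}$ have one valley, and they vanish outside $V$. On $V$, their expected utility is the accuracy of a labeling of $[r]$. Theorem 2.1 again applies for every $r$. □

The functions used in the first part are monotone in each coordinate separately, so unimodality in individual parameters does not suffice. Nor is the obstruction caused by sets of measure zero. The points of $V$ can be replaced by small disjoint caps cut off by chords, since deleting caps also preserves convexity.

#### 3.1.3 Integer parameters

Now let $\mathcal P=\{0,\dots,2^b-1\}^d$, with $d\ge2$ fixed. A function on this grid has a given shape if it is the restriction of a function of that shape on the enclosing cube. The next result completes Theorem 1.1.

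**Theorem 3.9.** *The last column of Theorem 1.1 holds.*

*Proof.* We treat the shapes in turn.

*One oscillation and one peak.* The lower bound follows as in Lemma 3.5. For the upper bound, we use the compression of De Loera et al. [2015]. Let $y^*$ be the least grid point passing all the tests that $\rho$ passes. Apply Doignon's theorem to the enclosing cube, the convex sets on which these tests are passed, and $\{y:y\prec y^*\}$. It shows that $y^*$ is the least grid point passing some collection of fewer than $2^d$ of the tests. This gives a $(2^d,O(1))$-scheme, and Claim 3.4 applies.

*Two or more oscillations.* Hoeffding's inequality and a union bound over the $2^{db}$ settings give the upper bound. For the lower bound, use the parabola from Theorem 3.8 with $V=\{(t,t^2):t=0,\dots,2^{\lfloor b/2\rfloor}-1\}$.

*Valleys, lower bound.* A few linear inequalities can have an integer hull with many vertices [Rubin, 1970]. We use this phenomenon to make the fence a halfspace, which has one valley. Let

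$$W=\{y:y_1>\sqrt2\,y_2\},\qquad C=\Big\{y:y_1\ge\sqrt{1+2y_2^2}\Big\}.$$

At every grid point of $W$, the integer $y_1^2-2y_2^2$ is positive, so that point belongs to $C$. Define integer points by $y_1+\sqrt2\,y_2=(3+2\sqrt2)^t$ for $t=0,\dots,\lfloor b/3\rfloor$. They lie in the grid and satisfy $y_1^2-2y_2^2=1$. They are therefore in $W$ and, by strict convexity, are extreme points of $C$. Lemma 3.7 applies with $r=\lfloor\log_2(\lfloor b/3\rfloor+1)\rfloor$.

*Valleys, upper bound.* We combine our reflection with the dyadic slack classes of Hayes and Larman [1983]. For each test that $\rho$ passes, take the convex hull of the grid points that fail it, omitting empty hulls. This hull contains no grid point that passes the test. Add the $2d$ halfspaces $\{y_j\le-1\}$ and $\{y_j\ge2^b\}$.

Let $\phi_i$ be the Euclidean distance to the $i$th set. An integer point is a grid point passing all these tests exactly when every $\phi_i$ is positive there. Let $y^*$ be the largest such point. Let $\sigma_i$ be the power of two with

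$$\phi_i(y^*)<\sigma_i\le2\phi_i(y^*).$$

If an integer point $y$ satisfies $\phi_i(y)<\sigma_i$ for all $i$, then convexity gives

$$\phi_i(2y^*-y)\ge2\phi_i(y^*)-\phi_i(y)>0\quad\text{for all }i.$$

Thus $2y^*-y\preceq y^*$, which means $y\succeq y^*$. So $y^*$ is the least integer point in the intersection of the convex sets $\{\phi_i<\sigma_i\}$. By Doignon's theorem as above, fewer than $2^d$ of these sets determine it.

It remains to count the possible scales. Put $R=\sqrt d\,2^b$. We claim that $R^{-d}\le\phi_i(y^*)\le R$. The upper bound is clear, as is the lower bound for the added halfspaces. For a hull, the point nearest to $y^*$ lies in the relative interior of a simplex whose vertices are grid points of that hull. So $\phi_i(y^*)$ is the distance to the affine span of this simplex. Its square is a ratio of Gram determinants, with a positive integer numerator and a denominator at most $R^{2d}$.

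Each $\sigma_i$ therefore has $O(b)$ possible values. Naming fewer than $2^d$ sets and their scales gives a $(2^d,O(b))$-scheme, and Claim 3.4 completes the proof. □

## 4 Applications

Many algorithms make a sequence of *linear decisions*. At each step, the instance and the earlier decisions determine a finite list of options, each scored by an affine function of $\rho$. The algorithm takes the first option with the highest score. The parameters that produce any given initial sequence of decisions form a convex set, since each comparison imposes an open or closed halfspace. The number of comparisons plays no role in our bounds.

### 4.1 Applications in biology

A pairwise aligner maximizes a weighted sum of $d$ features. With ties broken in a fixed order, it makes one linear decision. A progressive aligner makes one at each internal node of its guide tree.

**Corollary 4.1.** *Let $\mathcal P$ be defined by $O(d)$ inequalities. For each of the following utilities, $O((d\ln(1+B)+\ln\frac1\delta)/\epsilon^2)$ samples suffice, with $B=1$ in the last two cases:*

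1. *a pairwise utility that is zero outside $B$ acceptable alignments;*
2. *a pairwise utility that is one outside $B$ unacceptable alignments;*
3. *a nondecreasing function of the optimal pairwise score, such as whether a homologous pair reaches a detection threshold;*
4. *the fraction of internal guide-tree nodes at which every merge in the subtree agrees with a reference.*

*Proof.* The first utility has at most $B$ peaks, and the second has at most $B$ valleys. The optimal score is a maximum of affine functions, so the third has one valley. The fourth is an average of indicators of convex sets, because the merges within a subtree do not depend on the rest of the tree. Apply Theorem 3.1 and Remark 3.1. □

For $\kappa$ sequences of length $n$ and a guide tree of height $\eta$, the pseudo-dimension bound of Balcan et al. [2019, Corollary 4.11] contains the term $d^{\eta+1}n\kappa\ln(n\kappa)$. Our bound involves none of $n$, $\kappa$, and $\eta$. Theirs covers arbitrary utilities, including the fraction of reference columns recovered, which Corollary 4.1 does not.

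### 4.2 Applications in economics and political science

A neutral affine maximizer selects the alternative with the highest weighted sum of $n$ agents' values, where at least one weight is zero. We normalize the weights to sum to one, and break ties in a fixed order.

**Corollary 4.2.** *Suppose that each valuation profile marks at most $B$ alternatives, such as those with the highest or lowest welfare. Then $O((n\ln(1+B)+\ln\frac1\delta)/\epsilon^2)$ samples suffice to maximize the probability of selecting a marked alternative. The same bound holds for avoiding all marked alternatives. Neither bound depends on the total number of alternatives.*

*Proof.* The two utilities have at most $B$ peaks and at most $B$ valleys, respectively. The parameter space is a union of $n$ simplices. Run the learner on each with failure probability $\delta/(2n)$, using the same samples. Then choose among the $n$ outputs using $O(\ln(n/\delta)/\epsilon^2)$ fresh samples. □

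### 4.3 Connections to prior research on random constraints

For nonconvex programs with sampled constraints, the general guarantees of Campi et al. [2018] depend on a support size observed after solving the program. For convex obstacles, reflection gives a bound that is known in advance. A linear objective can be taken to be the first coordinate.

**Corollary 4.3.** *Let $K_1,\dots,K_n$ be independent copies of a random open convex set $K$, where $n\ge d$. Let $\hat y$ be the largest point of $\mathcal P\setminus\bigcup_iK_i$. The probability that $\hat y$ exists and $\Pr_K[\hat y\in K]>\epsilon$ is at most*

$$\sum_{j\le d}\binom{n+\ell}{j}(1-\epsilon)^{n-d}.$$

*Proof.* Count the complements of the halfspaces defining $\mathcal P$ as obstacles. Let $A$ consist of the obstacles whose closures contain $\hat y$, and suppose that these closures share a point $y\prec\hat y$. For small $\lambda>0$, the larger point $\hat y+\lambda(\hat y-y)$ avoids the obstacles outside $A$. It also avoids those in $A$, since otherwise $\hat y$ would lie inside one. This contradicts the choice of $\hat y$.

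By Helly's theorem, $\hat y$ is therefore the least common point of at most $d$ closures. Fix the indices of these obstacles and condition on them. If the resulting point lies in $K$ with probability greater than $\epsilon$, then it avoids the other sampled obstacles with probability at most $(1-\epsilon)^{n-d}$. A union bound finishes the proof. □

## 5 Conclusion

We determined how far bounded oscillation carries over from one parameter to many. Uniform convergence extends only to a single oscillation. Learning extends further, at the optimal rate, to landscapes with few peaks and to landscapes with few valleys, but it fails when the two kinds are mixed. For integer parameters we determined the dependence on precision in every fixed dimension. Our upper bounds there are exponential in $d$, and we leave open whether $O((d\ln b+\ln\frac1\delta)/\epsilon^2)$ samples suffice for valleys.

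## References

M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm, and E. Vitercik. How much data is sufficient to learn high-performing algorithms? arXiv:1908.02894, version of October 2019.

M.-F. Balcan, A. T. Nguyen, and D. Sharma. Algorithm configuration for structured Pfaffian settings. arXiv:2409.04367, 2024.

P. Bartlett, P. Indyk, and T. Wagner. Generalization bounds for data-driven numerical linear algebra. *COLT*, 2022.

S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 2019.

G. Calafiore and M. Campi. The scenario approach to robust control design. *IEEE Transactions on Automatic Control*, 2006.

M. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *Journal of Optimization Theory and Applications*, 2011.

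M. Campi, S. Garatti, and F. Ramponi. A general scenario theory for nonconvex optimization and decision making. *IEEE Transactions on Automatic Control*, 2018.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

J. De Loera, R. La Haye, D. Oliveros, and E. Roldán-Pensado. Beyond chance-constrained convex mixed-integer optimization. arXiv:1504.00076, 2015.

J.-P. Doignon. Convexity in cristallographical lattices. *Journal of Geometry*, 1973.

A. Dubovitskii and A. Milyutin. Extremum problems in the presence of restrictions. *USSR Computational Mathematics and Mathematical Physics*, 1965.

R. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 1978.

V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.

A. Hayes and D. Larman. The vertices of the knapsack polytope. *Discrete Applied Mathematics*, 1983.

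M. Kovalev. A property of convex sets and its application. *Matematicheskie Zametki*, 1988.

T. Q. Le, A. T. Nguyen, and V. A. Nguyen. Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406, 2026.

A. T. Nguyen and V. A. Nguyen. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343, 2026.

Y. Pushak and H. Hoos. Algorithm configuration landscapes: more benign than expected? *PPSN*, 2018.

D. Rubin. On the unlimited number of faces in integer hulls of linear programs with a single constraint. *Operations Research*, 1970.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 2010.
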